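# Deep Kronecker Network on a Generic Grid: a Sharp Inverse Theorem and Efficient Estimation from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Kronecker Network of Feng and Yang describes a coefficient image with $D$ voxels by $O(R\log D)$ parameters. We determine, up to logarithmic factors, which images such networks and their multichannel versions can fit when the voxel grid is in generic position relative to the image. The Kronecker rank at a given block size matches the number of rows and columns needed to cover a spectrogram of the image. An image fitted by a deep network with $r$ channels is a sum of $r^2\,\mathrm{polylog}(D)$ Gabor atoms, and the exponent 2 is optimal. These statements hold in every dimension and preserve the approximation error up to a factor $1+o(1)$ and an additive term of order $1/D$. They yield a polynomial-time estimator that needs only $n\ge r^2\,\mathrm{polylog}(D)$ samples and competes with the best $r$-channel network at the parametric rate. It requires no initialization, conditioning assumption or correct specification.

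## 1. Introduction

Regression on medical images has to recover a very large coefficient array from a few hundred subjects. Feng and Yang (2024) approached this problem with the Deep Kronecker Network (DKN), which writes the array as a short sum of Kronecker products of many small factors and extends the tensor regression of Zhou et al. (2013). They argued that the structure expresses piecewise smoothness, that the factor sizes need little tuning, and that few samples suffice. Their convergence theorem concerns an array that is exactly one Kronecker product. It leaves two questions open: i) which images have this structure, and ii) whether those images can be estimated efficiently from a sample size close to the parameter count.

The first question also arises for quantized tensor trains (Oseledets, 2010; Khoromskij, 2011), which are the multichannel version of DKN. Many sufficient conditions are known, covering piecewise polynomials (Grasedyck, 2010), Besov classes (Ali and Nouy, 2021), and bandlimited and multiresolution functions (Lindsey, 2023). In the other direction, Ali and Nouy (2021) proved that compressibility on a fixed grid implies no Besov smoothness unless the depth is restricted.

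On the second question, convex methods based on unfoldings use at least of order $D^{1/2}$ samples (Mu et al., 2014). For tensors of fixed order, Luo and Zhang (2024) gave evidence that polynomial-time methods cannot do better. Several guarantees near the parameter count assume a nearly optimal low-rank approximation step (Rauhut et al., 2017; Oymak and Soltanolkotabi, 2018).

Our starting point is that an anatomical effect exists before the scanner imposes a grid on it. We therefore fix an arbitrary image and ask when a network can fit it on a non-negligible fraction of the shifted, rescaled and rotated grids. The answer is two-sided, has the optimal dependence on the number of channels, and applies even to a single two-factor decomposition. It also answers the second question, because the images that pass this test can be estimated by a short sequence of convex programs.

The closest precedent in spirit is the theorem of Cobham (1969), by which a sequence that is automatic in two independent bases is eventually periodic. Our proof is analytic and combines several familiar ideas:

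- averaging over lattices (Siegel, 1945);
- the Fourier expression for a fourth moment over parallelograms (Gowers, 2001);
- an energy decrement (Frieze and Kannan, 1999);
- averaging fits over grids, as in cycle spinning (Coifman and Donoho, 1995).

The estimator uses the constraint of the Dantzig selector (Candès and Tao, 2007) and approximate projections in the manner of Hegde et al. (2015). All proofs are in the Supplementary Material.

## 2. Deep Kronecker Network on a generic grid

Fix a dimension $d\ge1$ and a depth $L\ge2$, and put $N=2^L$ and $D=N^d$. Arrays have size $N\times\cdots\times N$, and $\|\cdot\|$ is the Frobenius or $L^2$ norm. We write $\tilde O(x)$ for a quantity bounded by $cL^cx$, where $c$ depends only on $d$. A DKN of width $R$ is a real array

$$\sum_{i=1}^R \mathcal B_J^i\otimes\cdots\otimes \mathcal B_1^i, \tag{1}$$

with real factors whose sizes are common to the $R$ terms. The deepest DKN has $J=L$ factors of size $2\times\cdots\times2$.

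**Definition 1 (Kronecker rank).** For $1\le l\le L-1$, cut an array into $2^{ld}$ equal cubic blocks. Its rank at level $l$ is the dimension of the span of these blocks. Let $\mathcal F_{r,l}$ be the set of real arrays of rank at most $r$ at level $l$, and let $\mathcal F_r=\bigcap_l\mathcal F_{r,l}$.

The set $\mathcal F_{r,l}$ is a two-factor DKN of width $r$. The set $\mathcal F_r$ consists of the quantized tensor trains of rank at most $r$. Equivalently, it consists of the linear non-overlapping fully convolutional networks (FCN) with $r$ interacting channels, which have $O(Lr^2)$ parameters. The deepest DKN of width $R$ lies in $\mathcal F_R$.

An *image* is a real function $f\in L^2(\mathbb R^d)$ supported in $\{|x|\le1/8\}$. We identify arrays isometrically with step functions on the $D$ voxels of $[0,1)^d$, and write $P$ for the orthogonal projection onto them.

**Definition 2 (Grid).** A grid is a triple $\omega=(\lambda,Q,t)\in[1,2]\times SO(d)\times[1/4,3/4]^d$, and $\mathrm{pr}$ denotes the uniform law on grids. The array of $f$ on the grid $\omega$ is

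$$\mathcal C_\omega=PU_\omega f,\qquad U_\omega f(z)=\lambda^{d/2}f\{\lambda Q(z-t)\}.$$

The error of the best network, including discretization error, and its $\delta$-quantile are

$$\varepsilon_r(\omega)=\inf_{H\in\mathcal F_r}\|U_\omega f-H\|,\qquad \varepsilon_r^\delta=\min\{\varepsilon:\ \mathrm{pr}(\varepsilon_r(\omega)\le\varepsilon)\ge\delta\}.$$

Define $\varepsilon_{r,l}^\delta$ in the same way from $\mathcal F_{r,l}$. Throughout, $1\le r\le D$ and $1/D\le\delta\le1$.

Our bounds are stated in terms of these quantiles and can be read in two ways.

1. For any image and a single random grid, $\varepsilon_r^\delta\le\varepsilon_r(\omega)$ with probability at least $1-\delta$. The bounds then compete with the best network on the grid actually observed.
2. Suppose networks attain error $\varepsilon$ on all grids within a small distance $s$ of some grid. Then $\varepsilon_r^\delta\le\varepsilon$ for a $\delta$ of order $s^{(d^2+d+2)/2}$, which does not depend on $D$.

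## 3. DKN and piecewise smoothness

Fix a smooth real function $\phi$ supported in $[-1,1]^d$ such that $\sum_{k\in\mathbb Z^d}\phi(\xi-k)^2=1$ and $|\hat\phi(x)|\le c\exp(-|x|^{1/2}/c)$. Such windows are standard (Dziubański and Hernández, 1998). For $0\le l\le L-1$, define the *atoms*

$$w_{ljk}(x)=(2^{l+1}N)^{-d/2}\sum_{\xi\in\mathbb Z^d}\phi(2^{-l}\xi-k)\exp\Big\{2\pi \mathrm i\,\xi\cdot\Big(\frac xN-\frac j{2^{l+1}}\Big)\Big\}, \tag{2}$$

where $x\in\{0,\dots,N-1\}^d$, $j\in\{0,\dots,2^{l+1}-1\}^d$ and $k\in\{0,\dots,2^{L-l}-1\}^d$. Each atom is a wave of frequency $2^lk$ under a window of width $2^{-l}$ centred at $j/2^{l+1}$. The $2^dLD$ atoms form a multiscale Gabor dictionary of the kind introduced by Mallat and Zhang (1993).

The *spectrogram* of an array $v$ at level $l$ is the matrix $V_lv=(\langle v,w_{ljk}\rangle)_{j,k}$. Its rows are positions and its columns are frequency bands. Let $\tau_{l,K}(v)$ be the smallest norm that remains after deleting at most $K$ rows and $K$ columns of $V_lv$.

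**Theorem 1.** *Let $1\le l\le L-1$.*

*(i) There is $K=\tilde O(r/\delta)$ such that, for every image $f$ and every grid $\omega$,*

$$\tau_{l,K}(\mathcal C_\omega)\le(1+1/L)\,\varepsilon_{r,l}^\delta+\|f\|/D.$$

*(ii) Conversely, every real array $v$ is within $\tau_{l,K}(v)+\|v\|/D$ of an array of rank $\tilde O(K)$ at level $l$.*

**Remark 1.** Theorem 1 makes precise the piecewise smoothness that Feng and Yang attributed to Kronecker products. Take $\delta$ to be a constant. Away from $\tilde O(r)$ exceptional blocks, the image is approximately a sum of $\tilde O(r)$ plane waves whose amplitudes vary slowly across a block. By part (ii), this condition is also sufficient.

## 4. DKN, FCN and Gabor expansions

A deep network constrains all levels at once, and this forces sparsity.

**Theorem 2.** *(i) For every image $f$ and every grid $\omega$, there is a coefficient vector $\theta$ with $\tilde O(r^2/\delta^2)$ nonzero entries and $\|\theta\|_2\le2L^{1/2}\|f\|$ such that*

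$$\Big\|\mathcal C_\omega-\mathrm{Re}\sum\theta_{ljk}w_{ljk}\Big\|\le(1+1/L)\,\varepsilon_r^\delta+\frac{\|f\|}{2D}.$$

*(ii) Conversely, if $\theta$ has $M$ nonzero entries, then for any factor sizes, $\mathrm{Re}\sum\theta_{ljk}w_{ljk}$ is within $\|\theta\|_2/(4LD)$ of a DKN of width $\tilde O(M)$.*

Combining the two parts gives the following comparison of architectures.

**Corollary 1.** *For every image, every grid and any factor sizes, some DKN of width $\tilde O(r^2/\delta^2)$ is within $(1+1/L)\varepsilon_r^\delta+\|f\|/D$ of $\mathcal C_\omega$.*

**Remark 2.** On a fixed grid, representing an FCN with two channels as a deepest DKN can require width equal to a power of $D$ (Khrulkov et al., 2018). Corollary 1 reduces this to a quadratic gap for generic grids. It also shows that whatever the deepest DKN fits on generic grids can be fitted with any other factor sizes.

**Remark 3.** The exponent of $r$ in Theorem 2(i) is optimal. Let $r\le D^{1/2}$ be large. Every step function on $2^{ld}\le r^2$ dyadic cubes lies in $\mathcal F_r$. By the Poincaré inequality, there are therefore of order $r^2$ disjoint smooth bumps whose span satisfies $\varepsilon_r(\omega)\le\|f\|/100$ on every grid. Unit combinations of $M$ atoms have a $0.1$-net of size $\exp\{O(ML)\}$, so approximating the whole span requires $M\gtrsim r^2/L$.

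**Remark 4.** Low rank on one prescribed grid does not suffice. For $d=1$, the Kronecker power $(\sqrt3/2,1/2)^{\otimes L}$ has inner product at most $0.97^L$ with every normalized plane wave on a dyadic interval. By (2), its inner product with every atom is $\tilde O(0.97^L)$. An expansion with $\|\theta\|_2\le 2L^{1/2}$ therefore needs a power of $D$ terms.

## 5. Theoretical analysis of estimation

Suppose that we observe

$$y_i=\langle\mathcal X_i,\mathcal C_\omega\rangle+\sigma\epsilon_i\qquad(i=1,\dots,n), \tag{3}$$

where the entries of the $\mathcal X_i$ and the $\epsilon_i$ are independent standard normal variables. The estimator is Algorithm S1. It is given $r$ and $\delta$, but not $\omega$, $\sigma$ or $\|f\|$.

**Theorem 3.** *There is $n_*=\tilde O(r^2/\delta^2)$ with the following property. For every image $f$, every grid $\omega$ and every $n\ge n_*$, Algorithm S1 runs in time polynomial in $n$ and $D$, and with probability at least $1-1/D$ its output satisfies*

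$$\|\hat{\mathcal C}-\mathcal C_\omega\|\le(1+1/L)\,\varepsilon_r^\delta+\tilde O(r/\delta)\frac{\sigma}{\sqrt n}+\frac{\|f\|}D. \tag{4}$$

**Remark 5.** Take $\delta=1/L$. For any image and all but a fraction $1/L$ of the grids, (4) is an oracle inequality against all $r$-channel networks, with leading constant tending to one. The sample size is $r^2\,\mathrm{polylog}(D)$, which is the parameter count of $\mathcal F_r$ up to logarithms. The second term is optimal up to logarithms, by the usual minimax bound on the linear space of Remark 3. In this sense the model has no statistical–computational gap on a generic grid.

**Remark 6.** The powers of $L$ hidden in $\tilde O$ are large, and we have not optimized them. The optimality statements refer to $\mathcal F_r$. For a DKN of width $R$, we do not know whether $R^2$ can be replaced by $R$ in Theorems 2 and 3.

## References

Ali, M. and Nouy, A. (2021). Approximation with tensor networks. Part II. arXiv:2007.00128.

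Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Cobham, A. (1969). On the base-dependence of sets of numbers recognizable by finite automata. *Math. Systems Theory* 3.

Coifman, R. and Donoho, D. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.

Daubechies, I., Grossmann, A. and Meyer, Y. (1986). Painless nonorthogonal expansions. *J. Math. Phys.* 27.

Dziubański, J. and Hernández, E. (1998). Band-limited wavelets with subexponential decay. *Canad. Math. Bull.* 41.

Feng, L. and Yang, G. (2024). Deep Kronecker network. *Biometrika* 111.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gowers, W. T. (2001). A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* 11.

Grasedyck, L. (2010). Polynomial approximation in hierarchical Tucker format by vector-tensorization. Preprint, RWTH Aachen.

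Hegde, C., Indyk, P. and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inform. Theory* 61.

Khoromskij, B. (2011). $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. *Constr. Approx.* 34.

Khrulkov, V., Novikov, A. and Oseledets, I. (2018). Expressive power of recurrent neural networks. *ICLR*.

Lindsey, M. (2023). Multiscale interpolative construction of quantized tensor trains. arXiv:2311.12554.

Luo, Y. and Zhang, A. (2024). Tensor-on-tensor regression. arXiv:2206.08756.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014). Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*.

Oseledets, I. (2010). Approximation of $2^d\times2^d$ matrices using tensor decomposition. *SIAM J. Matrix Anal. Appl.* 31.

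Oymak, S. and Soltanolkotabi, M. (2018). End-to-end learning of a convolutional neural network via deep tensor decomposition. arXiv:1805.06523.

Rauhut, H., Schneider, R. and Stojanac, Ž. (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.* 523.

Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Ann. Math.* 46.

Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. *J. Am. Statist. Assoc.* 108.

# Supplementary material

Section S1 fixes notation, Section S2 gives the algorithm, and Section S3 contains the proofs.

## S1. Notation

The letter $c$ denotes positive constants that depend only on $d$ and may change between occurrences. Set

$$\eta=\frac{10^{-4}}{L^2D},\qquad\kappa=\frac1{32L^2},\qquad\rho=c_0L^2,$$

where $c_0=c_0(d)$ is sufficiently large. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm i\xi\cdot x}dx$. For a set $S$, write $S^{(m)}=S+[-m,m]^d$. Let $\alpha(g)$ be the largest value of $\int_I|g|^2$ over the integer unit cubes $I$.

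A function is *$K$-local* at level $l$ if it is supported in $K$ cubes of side $2^{-l}$. It is *$K$-band* at level $l$ if its Fourier transform is supported in $K$ cubes of side $2^l$. The same terms apply to arrays, with voxel $x$ placed at $x/N$ on the unit torus and frequencies taken modulo $N$. Being $K$-local passes to smaller $l$, and being $K$-band passes to larger $l$. Auxiliary functions and arrays may be complex.

Each $V_l$ is an isometry, as in Daubechies et al. (1986). Indeed, with $\hat v$ the unitary discrete Fourier transform,

$$\sum_j|\langle v,w_{ljk}\rangle|^2=\sum_\xi\phi(2^{-l}\xi-k)^2|\hat v(\xi)|^2,$$

and summing over $k$ gives $\|v\|^2$. In particular, atoms have norm at most one. Put $\tau_K=\max_{1\le l<L}\tau_{l,K}$. Both $\tau_K$ and $\tau_{l,K}$ satisfy

$$\tau_K(v+v')\le\tau_K(v)+\|v'\|,\qquad\tau_{K+K'}(v+v')\le\tau_K(v)+\tau_{K'}(v'). \tag{S1}$$

## S2. Computation

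We first define a map $\mathrm{Trim}_K$ on real arrays $v$.

1. For each $1\le l\le L-1$, minimize $\sum_{j,k}|(V_lv)_{jk}|^2z_{jk}$ over nonnegative variables subject to $x_j+x'_k+z_{jk}\ge1$, $\sum x_j\le K$ and $\sum x'_k\le K$. Select the rows with $x_j\ge1/3$ and the columns with $x'_k\ge1/3$.
2. Let $\Theta^{\rm row}$ be the part of $V_lv$ in the selected rows, and let $\Theta^{\rm col}$ be the remaining part in the selected columns. Let $a_l$ be the restriction of $V_l^*\Theta^{\rm row}$ to the voxels within $\rho2^{-l}$ of the centre of a selected row. Let $b_l=V_l^*\Theta^{\rm col}$. Also put $a_0=b_L=v$ and $b_0=a_L=0$.
3. For $0\le l\le L-1$, form $\Theta_l$ from $V_l(a_l-a_{l+1})$. Keep an entry if its row centre is within $\rho2^{-l}$ of the support of $a_l-a_{l+1}$ and its column is nonzero in $V_l(b_{l+1}-b_l)$. Set the other entries to zero.
4. Return $\mathrm{Re}\sum_lV_l^*\Theta_l$.

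Let $\mathcal W$ be the set of real and imaginary parts of the atoms. Let $K=\tilde O(r/\delta)$ be as in Lemma S6 below, and let $c_1=c_1(d)$ be sufficiently large.

**Algorithm S1.** Split the data into $dL$ batches of size $n_0=\lfloor n/(dL)\rfloor$ and set $Y=0$. For each batch in turn:

1. Set $H=\mathrm{Trim}_K(Y)$ and compute the residuals $e_i=y_i-\langle\mathcal X_i,H\rangle$ on the batch.
2. Set $Z=n_0^{-1}\sum e_i\mathcal X_i$ and $\vartheta=c_1(L/n_0)^{1/2}(n_0^{-1}\sum e_i^2)^{1/2}$.
3. Let $\hat u$ be the real array of least norm with $|\langle Z-\hat u,w\rangle|\le\vartheta$ for all $w\in\mathcal W$.
4. Replace $Y$ by $H+\hat u$.

Output $\hat{\mathcal C}=Y$.

The algorithm solves $O(L^2)$ linear programs and $O(L)$ convex quadratic programs, each of size polynomial in $D$.

## S3. Proofs

### S3.1. Proof of lemmas

In Lemmas S1–S4 we fix a level $l\ge1$ and dilate $\mathbb R^d$ by $2^l$, so that "local" and "band" refer to unit cubes. Put $A=\lambda Q$ and $x_k=A(k-2^lt)$. The blocks of a function $g$ on the grid $\omega$ are then $g(x_k+\cdot)\in L^2(A[0,1)^d)$, for $k\in\mathbb Z^d$.

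Let $M_\omega g$ be the operator with these blocks as columns. The map $g\mapsto M_\omega g$ is an isometry into the Hilbert–Schmidt operators. We write $\|\cdot\|_4$ for the Schatten 4-norm. The shift $2^lt$ is uniform modulo $\mathbb Z^d$ and independent of $A$.

**Lemma S1.** *For $g\in L^2(\mathbb R^d)$, we have $E\|M_\omega g\|_4^4\le c\|g\|^2\{\alpha(g)+\alpha(\hat g)\}$.*

**Proof.** Let $W(x)=\exp\{\pi(4d-|x|^2)\}$, so that $W\ge1$ on $A[0,1)^d$. The Gram matrix $G$ of the blocks is dominated, as a positive semidefinite form, by

$$G'_{kk'}=\int W(x)\,g(x_k+x)\,\overline{g(x_{k'}+x)}\,dx.$$

Comparing finite sections gives $\|M_\omega g\|_4^4=\sum|G_{kk'}|^2\le\sum|G'_{kk'}|^2$.

Put $p_v(x)=g(x)\overline{g(x+v)}$ and $F(v)=\|p_v*W\|^2$. Since $G'_{k,k+j}=(p_{Aj}*W)(x_k)$, averaging over $t$ yields

$$E_t\sum_{k,k'}|G'_{kk'}|^2=\lambda^{-d}\sum_{j\in\mathbb Z^d}F(Aj).$$

For $j\ne0$, the vector $Aj$ has a density bounded by $c|v|^{-d}1\{|j|\le|v|\}$. At most $(3|v|)^d$ nonzero $j$ satisfy $|j|\le|v|$, so the sum of these densities is bounded. Hence

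$$E\|M_\omega g\|_4^4\le F(0)+c\int F(v)\,dv.$$

The function $|g|^2*W$ is bounded by $c\alpha(g)$ and has integral $c\|g\|^2$, so $F(0)\le c\alpha(g)\|g\|^2$. Plancherel's theorem, first in $x$ and then in $v$, gives

$$\int F(v)\,dv=\iint|\hat W(\xi)|^2|\hat g(\xi+\xi')|^2|\hat g(\xi')|^2\,d\xi\,d\xi'\le c\,\alpha(\hat g)\|g\|^2.\qquad\square$$

**Lemma S2.** *For $g\in L^2(\mathbb R^d)$ and an integer $K\ge1$, we can write $g=a+b+u$, where $a$ is $K$-local, $b$ is $K$-band, and*

$$\|a\|,\|b\|\le K^{1/2}\|g\|,\qquad\|u\|^2\le\langle g,u\rangle\le\|g\|^2,\qquad\alpha(u),\alpha(\hat u)\le2\|g\|^2/K.$$

**Proof.** Assume $\|g\|=1$. Given unions $S,B$ of integer unit cubes, minimize

$$\|g-a-b\|^2+(\|a\|^2+\|b\|^2)/K$$

over $a$ supported in $S$ and $b$ with $\hat b$ supported in $B$. The minimum is at most one.

At the minimizer, $u=g-a-b$ satisfies $u1_S=a/K$ and $\hat u1_B=\hat b/K$. Therefore $\langle g,u\rangle$ equals the minimum, and $\|u1_S\|^2,\|\hat u1_B\|^2\le1/K$.

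Suppose a cube $I$ outside $S$ has $\|u1_I\|^2>2/K$. Adding $I$ to $S$ and $u1_I/2$ to $a$ lowers the objective by at least $\|u1_I\|^2/2>1/K$. The same holds in frequency. Starting from empty sets and minimizing again after each addition, we stop after fewer than $K$ additions. $\square$

The next lemma removes prescribed positions and frequencies at a cost in rank that does not depend on how many are removed.

**Lemma S3.** *Let $p\ge p_0(d)$ be an integer and $\gamma=e^{-p}$. For finite unions of cubes $S,B$, there is a linear contraction $T=T_{S,B}$ on $L^2(\mathbb R^d)$ with the following properties.*

*(a) If $g$ is supported in $S$, or $\hat g$ is supported in $B$, then $\|Tg\|\le\gamma\|g\|$.*

*(b) Every $g$ equals $Tg+a+b+e$, where $a$ is supported in $S^{(2p)}$, $\hat b$ is supported in $B^{(2p+1)}$, $\|a\|,\|b\|\le\|g\|$ and $\|e\|\le2\gamma\|g\|$.*

*(c) If $M_\omega g$ has rank at most $r$, then $\|Tg-h\|\le\gamma\|g\|$ for some $h$ with $\mathrm{rank}\,M_\omega h\le cp^dr$.*

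**Proof.** Let $\psi$ be the probability density proportional to

$$\prod_{i=1}^d\Big\{\frac{\sin(\pi x_i/p)}{\pi x_i/p}\Big\}^{2p}.$$

Its Fourier transform is supported in $[-1,1]^d$. Each factor is at least $2/3$ for $|x_i|\le1/\pi$, and its integral over $|x_i|>p$ is at most $2\pi^{-2p}$. Thus $\psi$ has mass at most $5d\pi^{-2p}\le\gamma$ outside $[-p,p]^d$.

Put $\chi_S=1-1_{S^{(p)}}*\psi$. This function takes values in $[0,1]$ and has spectrum in $[-1,1]^d$. It is at most $\gamma$ on $S$ and at least $1-\gamma$ off $S^{(2p)}$. Let $\Lambda$ be the Fourier multiplier with symbol $\chi_{B^{(1)}}$, and define $Tg=\Lambda(\chi_Sg)$.

Part (a) follows because multiplication by $\chi_S$ enlarges the spectrum by at most $[-1,1]^d$.

For (b), write $g-Tg=(1-\chi_S)g+(I-\Lambda)\chi_Sg$. Restrict the first term to $S^{(2p)}$ and the Fourier transform of the second to $B^{(2p+1)}$.

For (c), Bernstein's inequality for bandlimited functions gives $|\partial^\beta\chi_S|\le(2\pi)^{|\beta|}$. On block $k$, replace $\chi_S$ by its Taylor polynomial of degree $p-1$ at $x_k$. The uniform error is at most $(4\pi d)^p/p!\le\gamma$. Multiplying by $g$ gives a function $h_0$ with $\|h_0-\chi_Sg\|\le\gamma\|g\|$. Its blocks lie in the span of at most $p^d$ monomials times $r$ fixed functions.

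The operator $I-\Lambda$ is convolution with a bounded kernel supported in $[-1,1]^d$. Block $k$ of $h=\Lambda h_0$ is therefore a sum, over at most $c$ offsets $j$, of a linear map depending only on $j$ applied to block $k+j$ of $h_0$. Hence $\mathrm{rank}\,M_\omega h\le cp^dr$. $\square$

We now reach the central step. An average of low-rank fits on different grids is local plus band, with an error much smaller than the spread of the fits.

**Lemma S4.** *Let $\mathrm{pr}(\Omega)\ge\delta$, and let $E_\Omega$ denote expectation conditional on $\Omega$. Let $(g_\omega)_{\omega\in\Omega}$ be measurable, with $\|g_\omega\|\le1$ and $\mathrm{rank}\,M_\omega g_\omega\le r$. Put $g^\circ=E_\Omega g_\omega$ and $\nu^2=E_\Omega\|g_\omega-g^\circ\|^2$. Then $g^\circ=a+b+e$, where $a$ is $\tilde O(r/\delta)$-local, $b$ is $\tilde O(r/\delta)$-band, $\|a\|,\|b\|\le1$ and*

$$\|e\|\le\kappa\nu+2\eta.$$

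**Proof.** Let $q=cp^dr$ be the rank bound in Lemma S3(c), and let $K=\lceil c_2q/(\delta\kappa^4)\rceil$ with $c_2$ large. Since $r,1/\delta\le D$, we can choose $p=O(L)$ so that $32K^{1/2}\gamma\le\eta$.

Start with $S=B=\emptyset$. At each step put $T=T_{S,B}$ and $g=Tg^\circ$, and stop if $\|g\|\le\kappa\nu+\eta$. Otherwise, decompose $g=a'+b'+u$ by Lemma S2.

If $M_\omega h$ has rank at most $q$, Hölder's inequality for Schatten norms gives $|\langle h,u\rangle|\le q^{1/4}\|h\|\,\|M_\omega u\|_4$. With Lemma S3(c), this yields

$$\|u\|^2\le E_\Omega\langle Tg_\omega,u\rangle\le q^{1/4}E_\Omega\{(\|Tg_\omega\|+\gamma)\|M_\omega u\|_4\}+\gamma\|g\|. \tag{S2}$$

Because $T$ is a linear contraction, $E_\Omega\|Tg_\omega\|^2\le\|g\|^2+\nu^2$. As we have not stopped, the root mean square of $\|Tg_\omega\|+\gamma$ is at most $3\|g\|/\kappa$, and $\gamma\le\|g\|/32$. Lemmas S1 and S2 give

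$$E_\Omega\|M_\omega u\|_4^4\le\frac{c\|g\|^4}{\delta K}.$$

Applying the Cauchy–Schwarz inequality in (S2), we obtain, for large $c_2$,

$$\|u\|^2\le\Big\{\frac c\kappa\Big(\frac q{\delta K}\Big)^{1/4}+\frac1{32}\Big\}\|g\|^2\le\frac{\|g\|^2}{16}.$$

By Lemma S3(b), $g^\circ=u+(a+a')+(b+b')+e$ with $\|e\|\le2\gamma$. Let $S_+$ be the union of $S^{(2p)}$ and the $K$ cubes supporting $a'$. Let $B_+$ be the union of $B^{(2p+1)}$ and the $K$ cubes supporting $\hat b'$. Lemma S3(a) gives

$$\|T_{S_+,B_+}g^\circ\|\le\|g\|/4+(4+2K^{1/2})\gamma\le\|g\|/2.$$

Continue with $S_+$ and $B_+$. The process stops within $\log_2(1/\eta)+1=O(L)$ steps. Each final set is a union of $O(LK)$ cubes of side $O(Lp)$, so its enlargement by $2p+1$ is covered by $\tilde O(r/\delta)$ unit cubes. A last application of Lemma S3(b) finishes the proof. $\square$

We return to the original scale and to arrays.

**Lemma S5.** *Fix $0\le l\le L-1$.*

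*(a) If $v$ is $K$-band, then $V_lv$ has at most $cK$ nonzero columns. If $\Theta$ has $K$ nonzero columns, then $V_l^*\Theta$ is $cK$-band.*

*(b) If $v$ is $K$-local, then $\tilde O(K)$ row centres lie within $\rho2^{-l}$ of its support, and $V_lv$ has norm at most $\eta\|v\|$ outside those rows. If $\Theta$ has $K$ nonzero rows, then restricting $V_l^*\Theta$ to the voxels within $\rho2^{-l}$ of their centres changes it by at most $\eta\|\Theta\|$ and makes it $\tilde O(K)$-local.*

*In particular, if $a$ is $K$-local and $b$ is $K$-band, then for some $K'=\tilde O(K)$,*

$$\tau_{l,K'}(a+b+e)\le\|e\|+\eta\|a\|. \tag{S3}$$

**Proof.** Part (a) follows from the support of $\phi$. For (b), Poisson summation in (2) gives

$$|w_{ljk}(x)|\le c\exp\{-(2^l\Delta)^{1/2}/c\}, \tag{S4}$$

where $\Delta$ is the torus distance between $x/N$ and $j/2^{l+1}$. The operator $V_l$ has $2^dD^2$ matrix entries. For large $c_0$, those with $\Delta>\rho2^{-l}$ have total Frobenius norm at most $\eta$. Both claims in (b) follow. $\square$

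**Lemma S6.** *There is $K=\tilde O(r/\delta)$ with the following property. Put $\varepsilon'=\varepsilon_r^\delta+\eta\|f\|$. For every grid $\omega_0$ there is a real array $\mathcal C^\circ$ with*

$$\|\mathcal C^\circ\|\le\|f\|,\qquad\|\mathcal C_{\omega_0}-\mathcal C^\circ\|\le\varepsilon',\qquad\tau_K(\mathcal C^\circ)\le\kappa\varepsilon'+4\eta\|f\|.$$

*The same holds with $\varepsilon_{r,l}^\delta$ and $\tau_{l,K}$ in place of $\varepsilon_r^\delta$ and $\tau_K$.*

**Proof.** Assume $\|f\|=1$, and let $\Omega=\{\omega:\varepsilon_r(\omega)\le\varepsilon_r^\delta\}$. For $\omega\in\Omega$, take the first element of a fixed countable dense subset of $\mathcal F_r$ that is within $\varepsilon'$ of $U_\omega f$. Let $H_\omega$ be the projection of $U_\omega f$ onto its span, and put $g_\omega=U_\omega^{-1}H_\omega$.

This family is measurable and satisfies the hypotheses of Lemma S4 at every level $1\le l<L$. Moreover, $\|f-g^\circ\|^2+\nu^2=E_\Omega\|f-g_\omega\|^2\le\varepsilon'^2$.

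Fix a function $\zeta$ with values in $[0,1]$ that is supported in $(0,1)^d$, equals one on $[1/8,7/8]^d$, and satisfies $|\hat\zeta(\xi)|\le c\exp(-|\xi|^{1/2}/c)$. The map $\Gamma g=P(\zeta U_{\omega_0}g)$ is a contraction with $\Gamma f=\mathcal C_{\omega_0}$. Thus $\mathcal C^\circ=\Gamma g^\circ$ satisfies the first two claims.

Fix a level and write $g^\circ=a+b+e$ as in Lemma S4. Then $\Gamma a$ is $\tilde O(r/\delta)$-local, and $b_1=U_{\omega_0}b$ is $\tilde O(r/\delta)$-band.

On the unit torus, $\zeta b_1$ has Fourier coefficients $(\hat\zeta*\hat b_1)(\xi)$, for $\xi\in\mathbb Z^d$. By Schur's test, those at distance more than $\rho$ from the support of $\hat b_1$ have $\ell^2$ norm at most $c\exp(-\rho^{1/2}/c)\le\eta$. The projection $P$ sends the torus mode $\xi$ to a multiple of the discrete mode $\xi$ modulo $N$. Hence $\Gamma b$ is within $\eta$ of an $\tilde O(r/\delta)$-band array, and (S3) gives the third claim.

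For the single-level version, use $\mathcal F_{r,l}$ throughout. $\square$

**Lemma S7.** *Let $s=\mathrm{Trim}_K(v)$. Then $s=\mathrm{Re}\sum\theta_{ljk}w_{ljk}$, where $\theta$ has $\tilde O(K^2)$ nonzero entries and $\|\theta\|_2\le2L^{1/2}\|v\|$. Furthermore, for some $K'=\tilde O(K)$ that does not depend on $v$,*

$$\|v-s\|\le4L\{\tau_K(v)+\eta\|v\|\},\qquad\tau_{K'}(s)\le4L\eta\|v\|.$$

**Proof.** Each linear program has value at most $\tau_K(v)^2$. At most $3K$ rows and $3K$ columns are selected, and every uncovered entry has $z_{jk}>1/3$. By Lemma S5, for $0\le l\le L$,

$$v=a_l+b_l+e_l,\qquad\|a_l\|\le\|v\|,\qquad\|e_l\|\le\sqrt3\,\tau_K(v)+\eta\|v\|,$$

where $a_l$ is $\tilde O(K)$-local and $b_l$ is $cK$-band at level $l$. For $l=0$ and $l=L$ this holds trivially.

The differences $v_l=a_l-a_{l+1}$ sum to $v$, and each has a second expression,

$$v_l=(b_{l+1}-b_l)+(e_{l+1}-e_l).$$

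By the first expression, $V_lv_l$ has norm at most $2\eta\|v\|$ outside the $\tilde O(K)$ retained rows. By the second, it has norm at most $\|e_l\|+\|e_{l+1}\|$ outside the at most $cK$ retained columns. So $\Theta_l$ has $\tilde O(K^2)$ nonzero entries, $\|\Theta_l\|\le2\|v\|$, and

$$\|v_l-V_l^*\Theta_l\|\le4\{\tau_K(v)+\eta\|v\|\}.$$

Summing over $l$ proves all claims but the last.

Now fix a level $l'$. At this level, $\sum_{l<l'}V_l^*\Theta_l$ is $\tilde O(K)$-band. The sum over $l\ge l'$ is within $2L\eta\|v\|$ of an $\tilde O(K)$-local array of norm at most $2L\|v\|$. Taking real parts at most doubles the number of bands, and (S3) gives the last claim. $\square$

**Lemma S8.** *Let $\log(1/\beta)=O(L)$ and $1\le\rho'=O(L^2)$. For each frequency cube $I$ of side $2^{l+1}$, there are $\tilde O(1)$ frequencies $\xi_i$ with the following property. On any box with sides at most $2\rho'2^{-l}$, every wave $e^{2\pi\mathrm i\xi\cdot z}$ with $\xi\in I$ is uniformly within $\beta$ of a linear combination of the waves $e^{2\pi\mathrm i\xi_i\cdot z}$.*

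**Proof.** Translating the box changes each wave by a scalar, so we may centre it at the origin. In each coordinate, interpolate $e^{2\pi\mathrm i\xi z}$ as a function of $\xi$ at $p$ Chebyshev nodes. The error is at most $4(\pi\rho')^p/p!$. Take $p=O(L^2)$ sufficiently large and multiply the $d$ interpolants. $\square$

### S3.2. Proof of theorems

**Proof of Theorem 1.** Part (i) follows from the single-level form of Lemma S6 and (S1).

For (ii), split $V_lv$ according to the optimal rows and columns. Lemma S5 gives $v=a+b+e$, where $a$ is $\tilde O(K)$-local, $b$ is $cK$-band, $\|b\|\le\|v\|$ and $\|e\|\le\tau_{l,K}(v)+\eta\|v\|$. The array $a$ has only $\tilde O(K)$ nonzero blocks.

On each block, apply Lemma S8 with $\beta=\eta D^{-1/2}$ to the Fourier expansion of $b$. This changes $b$ by at most $\eta\|v\|$ and places all its blocks in the span of $\tilde O(K)$ fixed waves. Taking real parts at most doubles the rank. $\square$

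**Proof of Theorem 2.** For (i), apply Lemma S7 to the array $\mathcal C^\circ$ of Lemma S6. The error is at most

$$\varepsilon'+4L(\kappa\varepsilon'+5\eta\|f\|)\le(1+1/L)\varepsilon_r^\delta+\|f\|/(2D).$$

For (ii), we have $\|\theta\|_1\le(2^dLD)^{1/2}\|\theta\|_2$. It therefore suffices to approximate the real part of each unimodular multiple of an atom, to any prescribed accuracy of the form $c^{-1}D^{-c}$, by a DKN of width $\tilde O(1)$.

By (S4), we may restrict the atom to a torus cube of side $O(L^2)2^{-l}$, which is a disjoint union of at most $2^d$ boxes. The coefficients of the waves in (2) have absolute sum at most one. Lemma S8 thus replaces the atom by a combination of $\tilde O(1)$ terms, each a wave times the indicator of a box.

Discard trivial factors in (1), so that $J\le dL$. The factor sizes define a system of digits for each coordinate, and a wave is a single complex Kronecker product.

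The indicator of $\{x_1<u\}$ is a sum of at most $J$ Kronecker products, according to the leading digit at which $x_1$ differs from $u$. A box therefore needs at most $(2J)^d$ products. The entrywise product of two Kronecker products is again a Kronecker product.

It remains to make the factors real. For real $A_j,B_j$, the map $s\mapsto\bigotimes_j(A_j+sB_j)$ is a polynomial of degree at most $J$. Its value at $s=\mathrm i$ is a linear combination of its values at $J+1$ real points. The real part of a complex Kronecker product thus has width at most $J+1$. $\square$

**Proof of Theorem 3.** Write $\mathcal C=\mathcal C_\omega$, and take $\mathcal C^\circ$ and $\varepsilon'$ from Lemma S6. Consider one round, conditionally on the earlier batches. Let $x=\|\mathcal C-Y\|$ be the error before the round, let $x_+$ be the error after it, and put $m=x+\varepsilon'$.

*Step 1: the residual is nearly sparse.* Since $\eta\|f\|\le\varepsilon'$, we have $\tau_K(\mathcal C^\circ)\le5\varepsilon'$, $\tau_K(Y)\le6m$ and $\eta\|Y\|\le m$. Lemma S7 gives $\|Y-H\|\le28Lm$. Thus $v=\mathcal C-H$ and $v^\circ=\mathcal C^\circ-H$ both have norm at most $29Lm$.

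By (S1) and Lemma S7,

$$\tau_{K+K'}(v^\circ)\le\kappa\varepsilon'+4\eta\|f\|+4L\eta(\|f\|+m).$$

Apply Lemma S7 to $v^\circ$ with parameter $K+K'$, and use $\|v-v^\circ\|\le\varepsilon'$. We obtain $v=s+e$, where $s$ is a real combination of elements of $\mathcal W$ whose coefficients have absolute sum $\tilde O(K)m$, and

$$\|e\|\le\Big(1+\frac1{8L}\Big)\varepsilon'+32L^2\eta\|f\|+132L^2\eta m. \tag{S5}$$

*Step 2: the residual is feasible.* The $e_i$ are independent centred normal variables with variance $\varsigma^2=\|v\|^2+\sigma^2$. For $w\in\mathcal W$, the variable $e_i\langle\mathcal X_i,w\rangle$ has mean $\langle v,w\rangle$ and subexponential norm at most $c\varsigma$.

Suppose $c_1$ is large and $n_0\ge cL$. Bernstein's concentration inequality and a union bound over $\mathcal W$ show that, with probability at least $1-1/(dLD)$,

$$\max_{w\in\mathcal W}|\langle Z-v,w\rangle|\le\frac{c_1\varsigma}2\Big(\frac L{n_0}\Big)^{1/2}\le\vartheta\le2c_1\varsigma\Big(\frac L{n_0}\Big)^{1/2}.$$

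On this event, $v$ satisfies the constraints that define $\hat u$.

*Step 3: contraction.* Since $\hat u$ has least norm in a convex set containing $v$, we have $\langle\hat u,v-\hat u\rangle\ge0$. Also, $|\langle v-\hat u,w\rangle|\le2\vartheta$ for all $w\in\mathcal W$. As $x_+=\|v-\hat u\|$,

$$x_+^2\le\langle s+e,v-\hat u\rangle\le\mu m(m+\sigma)+\|e\|x_+,\qquad\mu=\tilde O(K)n^{-1/2}.$$

Consequently,

$$x_+\le\|e\|+\{\mu m(m+\sigma)\}^{1/2}\le\|e\|+\frac m{32L}+8L\mu(m+\sigma).$$

Choose $n_*=\tilde O(K^2)$ so that $n_0\ge cL$ and $8L\mu\le1/(32L)$. Since $132L^2\eta\le1/(16L)$, (S5) yields

$$x_+\le\frac x{8L}+\Big(1+\frac1{4L}\Big)\varepsilon'+32L^2\eta\|f\|+8L\mu\sigma.$$

This inequality holds in all $dL$ rounds with probability at least $1-1/D$. The initial error is at most $\|f\|$, and $(8L)^{-dL}\le1/(4D)$. Summing the geometric series gives

$$\|\hat{\mathcal C}-\mathcal C\|\le\frac{\|f\|}{4D}+\Big(1+\frac1L\Big)\varepsilon'+37L^2\eta\|f\|+10L\mu\sigma.$$

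By the definitions of $\eta$, $\varepsilon'$ and $\mu$, this implies (4). $\square$
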